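# Convolutional Networks of Polylogarithmic Width Follow Their Tangent Kernel on Every Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inductive bias of a lazily trained convolutional network is usually described through its infinite-width tangent kernel. Stability concerns all inputs, so it passes to a finite network only if that network follows the kernel on all inputs at once. Existing uniform bounds need a width that grows at least linearly with the input dimension. We prove that for deep ReLU networks with average pooling, a number of channels *polylogarithmic* in the number of pixels suffices, simultaneously for all bounded images and throughout lazy training. Consequently, gradient descent produces the kernel predictor up to a small error in sup norm, and the trained network inherits the deformation stability of the kernel. The unit ball of the RKHS also lies uniformly close to a linear space of polylogarithmic dimension. Pooling is the cause: with plain subsampling, the required width can be polynomial in the number of pixels.

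## 1 Introduction

Gradient descent on a wide neural network behaves like a kernel method with the neural tangent kernel (NTK) [8, 13]. Bietti and Mairal [5] derived this kernel for convolutional networks (CNNs) with pooling. They showed that functions in its reproducing kernel Hilbert space (RKHS) are stable to deformations, in a Hölder version of the sense of Mallat [15]. They left two questions open. First, finite networks do not belong to the RKHS, and might be unstable away from the training data. Second, it was unclear how rich the RKHS is in the deep convolutional case.

Convergence of the kernel at fixed inputs does not answer the first question, because a harmful image or deformation may be chosen after the weights are known. Uniform convergence is needed, and dimension counting suggests that it should fail at moderate width. A network that downsamples an image of $N$ pixels has about $\log N$ layers. With polylogarithmically many channels, it has exponentially fewer weights than the image has pixels.

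In this paper, we show that uniform convergence holds nonetheless. Average pooling makes the representation of an image depend, up to a small error, on polylogarithmically many bits. This also bounds the size of the RKHS, which addresses the second question.

**Contributions.**

- We prove that the empirical NTK of a deep pooled ReLU network converges uniformly over all images and all weights near initialization, at a width polynomial in the depth (Theorem 1). Without pooling, an exponential width can be necessary (Proposition 4).
- We deduce that trained finite networks match the kernel predictor in sup norm, and are stable for all signals and deformations at once (Corollaries 5 and 8).
- We show that balls of the RKHS and classes of lazy finite networks approximate each other uniformly, so that the former are essentially of polylogarithmic dimension (Corollaries 6 and 7).

**Related work.** Convergence of neural kernels at fixed inputs is studied in [2, 9, 13, 21], and on a training set in [1]. Uniform bounds are known for random features and fully-connected networks [6, 18, 20], at widths that grow with the dimension of the input set. We know of no earlier uniform bound for deep CNNs at a width subpolynomial in the receptive field.

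Spectra of deep convolutional kernels are studied in [7, 12], and polynomial gains in sample complexity from pooling in [3, 16]. These results concern averages over a data distribution, whereas ours are in sup norm. Daniely and Mehalel [10] find adversarial perturbations for the random function computed at initialization. We subtract that function, as is customary in lazy training [8].

Our proof borrows several ideas. Projecting each layer onto a small subspace comes from convolutional kernel networks [4, 14]. Discarding a remainder of small operator norm is the principle of weak regularity [11], and we count subspaces with Maurey's lemma [17]. Sparse sign changes and the splitting of coordinates into groups follow Allen-Zhu, Li and Song [1].

## 2 Neural Tangent Kernels

In this section, we recall the discrete architecture of [5] and its limiting kernel.

### 2.1 Convolutional networks

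**Patch extraction and pooling.** For a signal $x$ on $\mathbb Z^d$ and a layer $k=1,\dots,n$, let
$$P^kx[u]=|S_k|^{-1/2}(x[u+v])_{v\in S_k},\qquad A^kx[u]=\sum_v h_k[s_ku-v]\,x[v].$$
The filter $h_k$ is non-negative and sums to one. Its support and the patch shape $S_k$ lie in $[-r,r]^d$, and the downsampling factor satisfies $s_k\le r$. Define
$$\omega_k=\max_v\sum_u h_k[s_ku-v]\in[s_k^{-d},1],\qquad \chi=\prod_{k=1}^n s_k^d\,\omega_k .$$
The number $\chi\ge1$ measures how unevenly downsampling treats different positions. Networks built from average pooling layers and layers without downsampling have $\chi=1$. Plain subsampling, where $h_k$ is a Dirac filter, gives $\chi=\prod_k s_k^d$.

**Inputs.** Let $\mathcal X$ be the set of all signals $x[u]=(1,\xi[u])/\sqrt2\in\mathbb R^{m_0}$ with $\|\xi[u]\|\le1$. The constant channel amounts to a bias in the first layer. We collect the parameters of the architecture in
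$$Q=2nrm_0\chi .$$

**CNN definition.** Every hidden layer has $m_k=m$ channels. With $\sigma$ the ReLU and $\hat a_0=x$, set
$$\hat a_k=A^k\phi_k(P^k\hat a_{k-1}),\qquad \phi_k(z)=\sqrt{2/m}\;\sigma(W^kz),\qquad f(x;\theta)=\langle w^{n+1},\hat a_n[0]\rangle. \tag{1}$$
The parameters are $\theta=(W^1,\dots,W^n,w^{n+1})$, and the initialization $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. Gradients $\nabla f$ are taken in $\theta$, with $\sigma'(0)=0$. The predictor is $g_\theta=f(\cdot;\theta)-f(\cdot;\theta_0)$.

### 2.2 The limiting kernel

Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. The function $\kappa_1$ has non-negative Taylor coefficients, and satisfies $\kappa_1'=\kappa_0\in[0,1]$ and $\kappa_1(t)\ge t$.

Let $\varphi_0$ and $\varphi_1$ be the feature maps of $\kappa_0(\cos\angle(z,z'))$ and $\|z\|\|z'\|\kappa_1(\cos\angle(z,z'))$. Put $M(z,y)=(\varphi_0(z)\otimes y,\ \varphi_1(z))$. Following [5, Proposition 2], start from $a_0=y_0=x$ and define
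$$a_k=A^k\varphi_1(P^ka_{k-1}),\qquad y_k=A^kM(P^ka_{k-1},P^ky_{k-1}),\qquad \Phi(x)=y_n[0]. \tag{2}$$
The NTK is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, and $\mathcal H$ is its RKHS on $\mathcal X$.

Primes refer to a second input $x'$. We write $\Sigma_k(u,u')=\langle a_k[u],a'_k[u']\rangle$ and $\nu_k[u]=\|P^ka_{k-1}[u]\|$. Then
$$\|a_k[u]\|\le1,\qquad \|y_k[u]\|^2\le k+1,\qquad \nu_k[u]^2\ge \frac1{2\pi}. \tag{3}$$
For the last bound, $\Sigma_0\ge0$ and $\nu_1^2\ge1/2$ give $\Sigma_1\ge1/(2\pi)$. The inequality $\kappa_1(t)\ge t$ carries this to later layers.

## 3 Finite-Width Networks

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. "With high probability" means with failure probability $O(e^{-m^{2/3}})$.

### 3.1 Uniform convergence

**Theorem 1 (Uniform convergence of the NTK).** *Let $\epsilon\in(0,1)$ and $m\ge(Q/\epsilon)^C$. With probability at least $1-e^{-\sqrt m}$ over $\theta_0$,*
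$$\big|\langle\nabla f(x;\theta),\nabla f(x';\theta')\rangle-K(x,x')\big|\le\epsilon \tag{4}$$
*for all $x,x'\in\mathcal X$ and all $\theta,\theta'$ within Euclidean distance $m^{1/4}$ of $\theta_0$.*

For example, take color images, $3\times3$ patches, and $2\times2$ average pooling every few layers. The output then depends on $N=2^{\Theta(n)}$ pixels, and the required width is $(\log N/\epsilon)^{O(1)}$.

The proof, in Appendix C, has two ingredients. Both concern the initial weights. The first says that every image has an approximate forward pass that takes its values in small sets.

**Proposition 2 (Compression).** *Let $0<\delta<1/25$. There is $H\in[1,(Q/\delta)^C]$ such that, for every $m\ge H^C$, there are subsets $\mathcal B_k$ of the unit ball of $\mathbb R^{m_k}$, $0\le k\le n$, with the following properties. The set $\mathcal B_k$ depends only on $W^1,\dots,W^k$ and has at most $e^H$ elements. With high probability, each $x\in\mathcal X$ can be assigned signals $b_k:\mathbb Z^d\to\mathcal B_k$ so that, for all $x,x',k,u,u'$,*
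$$|\langle b_k[u],b'_k[u']\rangle-\Sigma_k(u,u')|\le\delta, \tag{5}$$
$$\|b_0[u]-x[u]\|\le\delta,\qquad \|b_k[u]-A^k\phi_k(P^kb_{k-1})[u]\|\le\delta. \tag{6}$$

We must then show that the true forward pass stays near $b_k$. A product of spectral norms would cost a factor exponential in $n$, which is a power of $N$. The second ingredient avoids this loss.

Let $\mathcal Z_k$ be the set of non-zero patches $P^kb[u]$ of signals $b$ with values in $\mathcal B_{k-1}$. Fix $\rho\in(0,1)$. A family of diagonal matrices $D_k[u]$ with entries in $[0,1]$ is *$\rho$-admissible* if each $D_k[u]$ agrees outside at most $\rho m$ entries with $\operatorname{diag}1\{W^kz>0\}$, for some $z=z_k[u]\in\mathcal Z_k$. Such a family defines linear operators on signals,
$$L_k=\sqrt{2/m}\;A^kD_kW^kP^k,\qquad J_{j,k}=L_k\cdots L_{j+1},\qquad J_{k,k}=I.$$
For an operator $J$ with blocks $J(u,v)$, define the total influence
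$$\operatorname{Inf}(J)=\sup_u\sum_v\|J(u,v)\| .$$
This is a submultiplicative norm.

**Proposition 3 (Total influence).** *There is $\Lambda\le Q^C$ such that the following holds whenever $\rho\le Q^{-C}$ and $m\ge Q^CH$. With high probability, $\operatorname{Inf}(J_{j,k})\le\Lambda$ for all $j\le k$ and all $\rho$-admissible families.*

### 3.2 The role of pooling

The dependence on $\chi$ in Theorem 1 cannot be removed.

**Proposition 4 (Lower bound without pooling).** *Take $S_k=\{0,1\}^d$, $s_k=2$, Dirac filters $h_k$ and $m_0=2$, so that $N=\chi=2^{dn}$. Suppose that the inner products of a feature map $\mathcal X\to\mathbb R^D$ are uniformly within $1/(16(n+1)^2)$ of $K$. Then $D\ge cN/\log(n+1)$. In particular, (4) at this accuracy requires $m\ge N^{1/2-o(1)}$, whatever the weights.*

## 4 Approximation and Stability

In Corollaries 5, 6 and 8, we work on the event of Theorem 1. All objects in these statements may therefore be chosen with knowledge of $\theta_0$. Proofs are in Appendix D.

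**Gradient descent.** The width needed to follow the kernel method does not depend on the number of samples.

**Corollary 5 (Trained networks).** *Take any finite training set with inputs in $\mathcal X$ and labels in $[-1,1]$. Run gradient descent on half the mean squared error of $g_\theta$, from $\theta_0$, with step $\beta\le1/(n+1)$. Let $g^K_t$ be the iterates of the same method in $\mathcal H$, started at zero. Whenever $\beta t\le T\le1/\epsilon$,*
$$\sup_{x\in\mathcal X}|g_{\theta_t}(x)-g_t^K(x)|\le 3T\big(1+(n+1)T\big)\epsilon .$$

**Approximation properties.** Although finite networks need not belong to the RKHS, the two function classes nearly coincide.

**Corollary 6 (Finite networks and the RKHS).** *Let $B\le m^{1/4}/3$.*

1. *If $\|g\|_{\mathcal H}\le B$, then some $\theta$ with $\|\theta-\theta_0\|\le3B$ satisfies $\|g_\theta-g\|_\infty\le2B\sqrt\epsilon$.*
2. *If $\|\theta-\theta_0\|\le B$, then some $g$ with $\|g\|_{\mathcal H}\le3B$ satisfies $\|g_\theta-g\|_\infty\le4B\sqrt\epsilon$.*

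The next statement concerns only the infinite-width kernel.

**Corollary 7 (Size of the RKHS).** *Let $\epsilon\in(0,1)$. The unit ball of $\mathcal H$ lies within $\epsilon$, in sup norm, of a linear space of dimension at most $(Q/\epsilon)^C$. Both this ball in sup norm and the set $\Phi(\mathcal X)$ in Hilbert norm have $\epsilon$-covers of size at most $\exp((Q/\epsilon)^C)$.*

By contrast, the proof of Proposition 4 finds $e^{N/8}$ separated representations when there is no pooling. Corollary 7 also has a statistical consequence. A sup-norm cover remains a cover after maximizing a bounded Lipschitz loss over any set of input perturbations. By Hoeffding's inequality, $(Q/\epsilon)^C$ samples therefore suffice to estimate such an adversarial risk uniformly over the unit ball of $\mathcal H$.

**Deformation stability bound.** Any modulus of continuity of $\Phi$ passes to the finite network.

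**Corollary 8 (Stability at finite width).** *If $\|\theta-\theta_0\|\le B\le m^{1/4}$, then for all $x,x'\in\mathcal X$,*
$$|g_\theta(x)-g_\theta(x')|\le B\big(\|\Phi(x)-\Phi(x')\|+2\sqrt\epsilon\big).$$
*In particular, let $r$ be even, $s_k=2$, and $h_k$ uniform on $\{1,\dots,r\}^d$, so that $\chi=1$. Let $\xi$ be any $(1/r)$-Lipschitz signal on $\mathbb R^d$ with values in the unit ball, and $\tau$ any $C^1$ field with $\|\nabla\tau\|_\infty\le1$. Let $x$ and $x^\tau$ be the inputs obtained by sampling $\xi(u)$ and $\xi(u-\tau(u))$ on $\mathbb Z^d$. Then*
$$|g_\theta(x^\tau)-g_\theta(x)|\le CB\Big(n^2\sqrt{\|\nabla\tau\|_\infty+1/r}+\frac{\sqrt n}{r2^n}\|\tau\|_\infty+\sqrt\epsilon\Big).$$

This is a finite-width counterpart of [5, Proposition 12]. The term $1/r$ accounts for discretization. Both this term and $\epsilon$ can be made inverse-polynomially small in $n$ while the width stays polynomial in $n$.

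## 5 Discussion

For convolutional networks with average pooling, the NTK describes the learned function on every image, at widths far below the input dimension. The same mechanism limits lazy training: at inverse-polylogarithmic precision, the representation retains only polylogarithmically many bits about an image.

The exponent $C$ in our proof is large, and we have not optimized it. Our guarantees have an additive error, so they do not bound input derivatives. They concern the centered predictor $g_\theta$, and they use the first-layer bias to keep feature norms away from zero. Whether a similar compression survives max pooling or feature learning remains open.

## A Preliminaries

We write $a\lesssim b$ for $a\le Q^Cb$. In recursions over layers, such factors occur only in additive errors. From now on, $W^k$ and $w^{n+1}$ denote the initial weights, and $w_1,\dots,w_m$ are the rows of the matrix $W^k$ under discussion.

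**Concentration.** We use the following facts from [19], for $0<t\le1$.

- *Bernstein.* An average of $m$ independent variables of subexponential norm at most $b$ is within $tb$ of its mean, except with probability $2e^{-ct^2m}$.
- *Hanson–Wright.* For $w\sim\mathcal N(0,I_p)$ and a fixed matrix $B$, we have $|w^\top Bw-\operatorname{Tr}B|\le tp\|B\|$, except with probability $2e^{-ct^2p}$.
- *Spectral norm.* A standard Gaussian $m\times p$ matrix has norm at most $2\sqrt m+\sqrt p$, except with probability $2e^{-cm}$.

**Kernel recursions.** For a function $G$ on $\mathbb Z^d\times\mathbb Z^d$, define
$$\mathsf P_kG(u,u')=\frac1{|S_k|}\sum_{v\in S_k}G(u+v,u'+v),$$
$$\mathsf A_kG(u,u')=\sum_{v,v'}h_k[s_ku-v]\,h_k[s_ku'-v']\,G(v,v').$$
The operator $\mathsf P_k$ has norm at most one on every $\ell^p$. The matrix of $\mathsf A_k$ has row sums one and column sums at most $\omega_k^2$. Its norms on $\ell^\infty,\ell^2,\ell^1$ are thus at most $1,\omega_k,\omega_k^2$.

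Fix $x,x'$, and abbreviate $\nu\nu'=\nu_k[u]\nu_k'[u']$. Set
$$\mathsf T_kG=\mathsf A_k\big[\nu\nu'\,\kappa_1(\mathsf P_kG/\nu\nu')\big],\qquad \dot\Sigma_k=\kappa_0(\mathsf P_k\Sigma_{k-1}/\nu\nu').$$
The norms in $\mathsf T_k$ are always those of the true features (2), regardless of $G$. Then $K(x,x')=(\Sigma_n+\Theta_n)(0,0)$, where $\Theta_0=0$ and
$$\Sigma_k=\mathsf T_k\Sigma_{k-1},\qquad \Theta_k=\mathsf A_k\big[\dot\Sigma_k\cdot\mathsf P_k(\Sigma_{k-1}+\Theta_{k-1})\big]. \tag{7}$$

**Receptive fields.** Put $\Gamma=\chi(9rn)^d\lesssim1$ and $\pi_{j,k}=\omega_{j+1}\cdots\omega_k$. Note that $|S_k|\le\Gamma$. Let $U_{j,k}(u)$ be the set of positions at level $j$ that are connected to position $u$ at level $k$.

Write $\bar s=s_{j+1}\cdots s_k$, so that $\bar s^{\,d}\le\chi/\pi_{j,k}$. By induction on $k$, every position or patch center $u$ at level $k$ that is influenced by position $v$ at level $j$ satisfies $|u-v/\bar s|_\infty\le2rn$. Counting lattice points gives three bounds.

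- **(G1)** $|U_{j,k}(u)|\le\Gamma/\pi_{j,k}$.
- **(G2)** At each later level, one position influences at most $\Gamma$ positions and at most $\Gamma$ patches. These lie within distance $4rn$ of each other.
- **(G3)** For $j\le k<l$, the positions in $U_{j,l}(u)$ together influence at most $\Gamma/\pi_{k,l}$ patches of the level-$k$ signal.

## B Proof of Proposition 2 (compression)

At each layer, we keep a few principal directions of the features. The remainder may be large at every position, but it is nearly uncorrelated between typical pairs of positions. We therefore model it by independent noise. Fix $\delta_0\in(0,1)$ and set $q=m_0\lceil\Gamma/\delta_0^2\rceil$.

### B.1 Codes

For $z\in\mathbb R^p$ and $t\ge0$ with $\|z\|^2+t^2\le1$, let
$$\psi_{z,t}(\gamma)=\sqrt2\;\mathbb E_{\zeta\sim\mathcal N(0,1)}\,\sigma(\langle z,\gamma\rangle+t\zeta).$$
We view it as an element of $L^2$ of the standard Gaussian measure on $\mathbb R^p$. It has norm at most one and bounded subgaussian norm, and the map $(z,t)\mapsto\psi_{z,t}$ is $\sqrt2$-Lipschitz.

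Suppose that $\gamma,\gamma'$ are jointly Gaussian with standard marginals and $\mathbb E\gamma\gamma'^\top=O$. With $\nu^2=\|z\|^2+t^2$ and $\nu'^2=\|z'\|^2+t'^2$, the arc-cosine formula gives
$$\mathbb E\,\psi_{z,t}(\gamma)\psi_{z',t'}(\gamma')=\nu\nu'\,\kappa_1(z^\top Oz'/\nu\nu'). \tag{8}$$

Let $\mathcal C_p$ be the absolutely convex hull of the functions $\psi_{z,t}$. By Maurey's lemma, each element of $\mathcal C_p$ is within $\eta$ of an average of $\lceil\eta^{-2}\rceil$ functions $\pm\psi_{z,t}$. Discretizing $(z,t)$ shows that the logarithm of the $\eta$-covering number of $\mathcal C_p$ is polynomial in $p$ and $1/\eta$.

For $p\le\Gamma q$ and $p'\le q$, consider the orthonormal $p'$-tuples of elements of $\sqrt q\,\mathcal C_p$. Inside this set, fix a $\delta_0$-net for the norm of $(L^2)^{p'}$. Its log-cardinality can be taken to be at most $(Q/\delta_0)^C$.

A *code* of length $l$ is a sequence $e_1,\dots,e_l$ from these nets, with
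$$e_k:\mathbb R^{|S_k|q_{k-1}}\to\mathbb R^{q_k},\qquad q_0=m_0,\quad q_k\le q .$$
There are at most $\exp((Q/\delta_0)^C)$ codes of length at most $n$.

Given a code and an input $x$, set $\alpha_0=x$. For $k\ge1$, define
$$\psi_k[u]=\psi_{z,t}\quad\text{with}\quad z=P^k\alpha_{k-1}[u],\quad t^2=\nu_k[u]^2-\|z\|^2,$$
$$F_k=A^k\psi_k,\qquad \alpha_k[u]=\mathbb E\big[F_k[u](\gamma)\,e_k(\gamma)\big]\in\mathbb R^{q_k},\qquad R_k[u]=F_k[u]-\alpha_k[u]^\top e_k .$$

To check that $t$ is real, take $x'=x$. We claim that $\operatorname{Gram}(\alpha_k)\preceq\Sigma_k$ as positive semidefinite kernels on positions. By the Schur product theorem, $\mathsf T_k$ preserves the order between such kernels. Since $\alpha_k$ consists of coordinates of an orthogonal projection, (8) gives inductively
$$\operatorname{Gram}(\alpha_k)\preceq\operatorname{Gram}(F_k)=\mathsf T_k\operatorname{Gram}(\alpha_{k-1})\preceq\mathsf T_k\Sigma_{k-1}=\Sigma_k .$$
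In particular, $\|\alpha_k[u]\|\le\|a_k[u]\|\le1$.

Call a code of length $l$ *$\mu$-adapted to $(x,u)$* if
$$\pi_{k,l}\sum_{v\in U_{k,l}(u)}\langle R_k[v],y\rangle^2\le\mu^2\|y\|^2\qquad\text{for all }y\in L^2\text{ and }1\le k\le l. \tag{9}$$

**Lemma 9 (Adapted codes).** *For all $x,l,u$, some code of length $l$ is $3\sqrt\Gamma\delta_0$-adapted to $(x,u)$.*

*Proof.* Suppose that $e_1,\dots,e_{k-1}$ have been chosen, which determines $F_k$. Consider the operator
$$T:\ell^2(U_{k,l}(u))\to L^2,\qquad T\lambda=\sqrt{\pi_{k,l}}\sum_v\lambda_vF_k[v].$$
By (G1), its squared Hilbert–Schmidt norm is at most $\Gamma$. Hence at most $q$ singular values exceed $\delta_0$.

By (G1) and Cauchy–Schwarz, $T$ maps unit vectors into $\sqrt\Gamma\,\mathcal C_p$. The left singular vectors for those singular values thus lie in $\sqrt q\,\mathcal C_p$. Let $e_k$ be a net element within $\delta_0$ of this tuple, and let $\Pi$ be the projection onto its span. The two projections differ by at most $2\delta_0$, so
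$$\|(I-\Pi)T\|\le\delta_0+2\sqrt\Gamma\delta_0 .$$
This is (9). ∎

### B.2 Realizing codes at finite width

To each code we attach matrices $E_k\in\mathbb R^{m_k\times q_k}$ with orthonormal columns, starting from $E_0=I$. Given $E_{k-1}$, put $\gamma_i=(I\otimes E_{k-1})^\top w_i$. Conditionally on earlier layers, these are i.i.d. standard Gaussian vectors. Let $\tilde E_k$ have rows $e_k(\gamma_i)^\top/\sqrt m$, and let $E_k$ be an isometric factor in its polar decomposition. These matrices depend on the code and on $W^1,\dots,W^k$, but not on an input.

The entries of $e_k(\gamma_i)$ have subgaussian norm $O(\sqrt q)$. Apply Bernstein's inequality entrywise, conditionally on earlier layers, with a union bound over pairs of codes. For $m\ge(Q/\delta_0)^C$, with high probability, every $\tilde E_k^\top\tilde E_k'$ is within $\delta_0$ of its conditional mean in operator norm. Taking equal codes gives $\|E_k-\tilde E_k\|\le\delta_0$. Hence, for all pairs of codes,
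$$\big\|E_k^\top E_k'-\mathbb E\,e_k(\gamma)e_k'(\gamma')^\top\big\|\le4\delta_0,\qquad\text{where }\ \mathbb E\gamma\gamma'^\top=I\otimes E_{k-1}^\top E_{k-1}'. \tag{10}$$

**Lemma 10 (Codes reproduce the kernel).** *Assume (10). If two codes of length $l$ are $\mu$-adapted to $(x,u)$ and $(x',u')$ respectively, then*
$$|\langle E_l\alpha_l[u],E_l'\alpha_l'[u']\rangle-\Sigma_l(u,u')|\le n\big(2\sqrt\Gamma\mu+4\Gamma\delta_0\big).$$

*Proof.* Let $G_k(v,v')=\langle E_k\alpha_k[v],E'_k\alpha'_k[v']\rangle$, so that $G_0=\Sigma_0$. Let $\|G\|_{(k)}$ be $\pi_{k,l}$ times the $\ell^2$ norm of $G$ on $U_{k,l}(u)\times U_{k,l}(u')$.

Since $\kappa_1$ is 1-Lipschitz, we have $|\mathsf T_kG_{k-1}-\Sigma_k|\le\mathsf A_k\mathsf P_k|G_{k-1}-\Sigma_{k-1}|$ pointwise. The $\ell^2$ bound on $\mathsf A_k$ and the identity $\omega_k\pi_{k,l}=\pi_{k-1,l}$ give
$$\|\mathsf T_kG_{k-1}-\Sigma_k\|_{(k)}\le\|G_{k-1}-\Sigma_{k-1}\|_{(k-1)}.$$

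By (8), with $\gamma,\gamma'$ as in (10),
$$\mathsf T_kG_{k-1}(v,v')=\mathbb E\,F_k[v](\gamma)\,F'_k[v'](\gamma').$$
This expectation is a bilinear form of norm at most one. For each fixed $v'$, (9) shows that replacing $F_k$ by $\alpha_k^\top e_k$ changes the corresponding column by at most $\mu/\sqrt{\pi_{k,l}}$ in $\ell^2$. By (G1), the total change is at most $\sqrt\Gamma\mu$ in $\|\cdot\|_{(k)}$. The same holds when we next replace $F_k'$.

By (10) and (G1), the resulting kernel is within $4\Gamma\delta_0$ of $G_k$ in this norm. Thus each layer adds at most $2\sqrt\Gamma\mu+4\Gamma\delta_0$ to $\|G_k-\Sigma_k\|_{(k)}$. At $k=l$, this norm is the quantity to be bounded. ∎

### B.3 End of the proof

Let $\mathcal B_l$ consist of the vectors $E_l\bar\alpha$, where the code ranges over all codes of length $l$ and $\bar\alpha$ ranges over a $\delta_0$-net of the unit ball of $\mathbb R^{q_l}$. Then $\log|\mathcal B_l|\le(Q/\delta_0)^C$.

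For each $(x,l,u)$, take a code from Lemma 9, round $\alpha_l[u]$ to $\bar\alpha$, and set $b_l[u]=E_l\bar\alpha$. Lemma 10 gives (5) with error $\lesssim\delta_0$. The bound on $b_0$ in (6) is immediate.

For the second part of (6), fix $l\ge1$ and the code chosen for $(x,l,u)$. For each $v\in U_{l-1,l}(u)$, its first $l-1$ terms form a code adapted to $(x,v)$, with parameter $3\sqrt{\Gamma/\omega_l}\,\delta_0\lesssim\delta_0$. Apply Lemma 10 to the three pairs formed from this prefix and the code that defines $b_{l-1}[v]$. We obtain
$$\|E_{l-1}\alpha_{l-1}[v]-b_{l-1}[v]\|^2\lesssim\delta_0,\qquad \|a_{l-1}[v]\|^2-\|\alpha_{l-1}[v]\|^2\lesssim\delta_0. \tag{11}$$

For a standard Gaussian row $w$ and $\gamma=(I\otimes E_{l-1})^\top w$, put
$$Z(w)=\sum_vh_l[s_lu-v]\,\sqrt2\,\sigma(\langle w,P^lb_{l-1}[v]\rangle)-\bar\alpha^\top e_l(\gamma).$$
First replace $b_{l-1}$ by $E_{l-1}\alpha_{l-1}$, which turns the summands into functions $\psi_{z,0}(\gamma)$. Then replace these by $\psi_l[v]=\psi_{z,t}$. By the two bounds in (11), each step costs $\lesssim\sqrt{\delta_0}$ in $L^2$. What remains is $R_l[u]+(\alpha_l[u]-\bar\alpha)^\top e_l$, whose norm is $\lesssim\delta_0$ by (9). Hence $\mathbb EZ^2\lesssim\delta_0$.

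Given earlier layers, the function $Z$ is determined by a code, by $\bar\alpha$, and by at most $\Gamma$ elements of $\mathcal B_{l-1}$. Its subgaussian norm is $O(q)$. Bernstein's inequality and a union bound show that, with high probability, for all these choices,
$$\big\|A^l\phi_l(P^lb_{l-1})[u]-\tilde E_l\bar\alpha\big\|^2=\frac1m\sum_iZ(w_i)^2\le\mathbb EZ^2+\delta_0 .$$
Since $\|E_l-\tilde E_l\|\le\delta_0$, the error in (6) is $\lesssim\sqrt{\delta_0}$. Taking $\delta_0=\delta^2Q^{-C}$ proves the proposition. ∎

## C Proofs for Uniform Convergence

### C.1 Counting Jacobian blocks

Call an admissible family *binary* if its entries lie in $\{0,1\}$. Each of its matrices $D_k[u]$ is specified by a patch $z\in\mathcal Z_k$ and a set of at most $\rho m$ flipped entries. The logarithm of the number of choices is at most $\Gamma H+m\rho\log(e/\rho)$.

For $1\le j\le k$, define $V_{j,k}=\sqrt2\,J_{j,k}A^jD_j$. By (G2), a single $(u,v)$ block of any of
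$$J_{j,k},\quad P^{k+1}J_{j,k},\quad V_{j,k},\quad P^{k+1}V_{j,k}$$
involves at most $n\Gamma^2+1$ of the diagonal matrices. By translation we may take $u=0$. The logarithm of the number of relevant $v$ is then $\lesssim1$.

Therefore, as $j,u,v$ and the binary family vary, these blocks take at most $e^{H'}$ values, where
$$H'\lesssim H+m\rho\log(e/\rho). \tag{12}$$
The set of values depends only on $W^1,\dots,W^k$.

### C.2 Proof of Proposition 3 (total influence)

Each block $J_{j,k}(u,v)$ is affine in each diagonal entry separately. By convexity, it suffices to treat binary families.

Let $\eta_0=1/(625n^3\Gamma^5)$. Split the coordinates of $\mathbb R^{m_j}$ into $N_0\lesssim1$ groups of size at most $c\eta_0^2m$. Let $\mathcal D_j$ be the union of $1/2$-nets of the unit spheres of these groups. Every matrix $B$ with $m_j$ columns satisfies
$$\|B\|\le2\sqrt{N_0}\,\max_{y\in\mathcal D_j}\|By\|. \tag{13}$$

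**One layer.** Condition on the layers before $k$. Let $\mathcal Y_k$ be the set of all vectors $(P^kJ_{j,k-1})(u,v)\,y$ with $y\in\mathcal D_j$. By (12) and the assumptions on $\rho$ and $m$, both $\log|\mathcal Y_k|$ and the logarithm of the number of choices for $D_k[u]$ are small multiples of $\eta_0^2m$.

Bernstein's inequality now gives the following with high probability. For all $y,y'\in\mathcal Y_k$ and all binary $D,D'$ attached to patches $z,z'\in\mathcal Z_k$,
$$\Big|\frac2m\langle DW^ky,D'W^ky'\rangle-\mathcal E\Big|\le\eta_0\|y\|\|y'\|, \tag{14}$$
where
$$\mathcal E=2\,\mathbb E_w\big[1\{\langle w,z\rangle>0,\ \langle w,z'\rangle>0\}\,\langle w,y\rangle\langle w,y'\rangle\big].$$
Here we used that the flipped entries change the mean by at most $4\rho\|y\|\|y'\|$.

If $z=z'$, then $\mathcal E=\langle y,y'\rangle$ by symmetry. In general, let $\Pi$ be the projection onto the span of $z,z'$. The components of $y,y'$ orthogonal to this span contribute $\kappa_0(\cos\angle(z,z'))$ times their inner product. The parallel components contribute at most $\|\Pi y\|\|\Pi y'\|$ in absolute value, by Cauchy–Schwarz. Mixed terms vanish. Thus
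$$|\mathcal E|\le|\langle y,y'\rangle|+2\|\Pi y\|\|\Pi y'\|. \tag{15}$$

**Two coupled estimates.** Fix the family, the level $j$, and vectors $y^v\in\mathcal D_j$ for $v\in\mathbb Z^d$. Put $\Delta_k^v[u]=J_{j,k}(u,v)y^v$ and
$$\ell_k=\sup_u\ \sup_{\varepsilon_v=\pm1}\Big\|\sum_v\varepsilon_v\Delta_k^v[u]\Big\|,\qquad \iota_k=\sup_u\sum_v\|\Delta_k^v[u]\| .$$
Both equal one at $k=j$. We prove by induction that $\ell_k\le2$ and $\iota_k\le25n\Gamma^2$.

Expand the squared norm of the signed sum before pooling, and apply (14) with $D=D'$ to each pair of terms. Since pooling takes convex combinations,
$$\ell_k^2\le\ell_{k-1}^2+\eta_0\Gamma\iota_{k-1}^2 .$$
Under the induction hypothesis, each increment is at most $1/n$. This gives the bound on $\ell_k$.

To bound $\iota_l$, define
$$T_k^v=\sum_{u,u'}|\langle\Delta_k^v[u],\Delta_k^v[u']\rangle| .$$
Let $\Pi_{uu'}$ be the projection onto the span of $z_k[u]$ and $z_k[u']$. Combine (14), (15), (G2), and the $\ell^1$ bounds on $\mathsf P_k$ and $\mathsf A_k$. This yields
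$$T_k^v\le\omega_k^2\big[(1+\Gamma\eta_0)T_{k-1}^v+2(X_k^v)^2\big],\qquad X_k^v=\sum_{|u-u'|_\infty\le4rn}\|\Pi_{uu'}P^k\Delta_{k-1}^v[u]\|.$$

For any unit vector $e$, a suitable choice of signs gives
$$\sum_v|\langle e,P^k\Delta^v_{k-1}[u]\rangle|\le\ell_{k-1}.$$
Each projection $\Pi_{uu'}$ has rank at most two and does not depend on $v$. Fix a position $u_0$ at level $l$, and let $U=U_{j,l}(u_0)$. By (G3), at most $\Gamma^2/\pi_{k-1,l}$ pairs $(u,u')$ contribute to $\sum_{v\in U}X_k^v$. Hence
$$\sum_{v\in U}X_k^v\le2\ell_{k-1}\Gamma^2/\pi_{k-1,l}.$$

It follows that $t_k=\pi_{k,l}\sum_{v\in U}\sqrt{T_k^v}$ satisfies
$$t_j\le\Gamma,\qquad t_k\le(1+\Gamma\eta_0)\,t_{k-1}+4\Gamma^2\ell_{k-1}\quad(j<k\le l).$$
Since $n\Gamma\eta_0\le1$, we get $t_l\le e(\Gamma+8n\Gamma^2)\le25n\Gamma^2$. As $\sum_v\|\Delta_l^v[u_0]\|\le t_l$, the induction closes.

Finally, choose each $y^v$ to maximize $\|J_{j,l}(u_0,v)y\|$ over $\mathcal D_j$, and apply (13). The proposition follows with $\Lambda=50n\Gamma^2\sqrt{N_0}$. ∎

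### C.3 Proof of Theorem 1

Set
$$\eta=\epsilon Q^{-C_1},\qquad \rho=\eta^3Q^{-C_2},\qquad \delta=\rho^2Q^{-C_3},\qquad m\ge(Q/\delta)^{C_4},$$
where $C_1,\dots,C_4$ are chosen large, in this order. The factors hidden in $\lesssim$ do not depend on these choices.

With high probability, Propositions 2 and 3 hold together with the following events.

- **(E1)** $\|W^k\|\le3\sqrt{\Gamma m}$ and $\|w^{n+1}\|\le2\sqrt m$.
- **(E2)** For each $z\in\mathcal Z_k$, at most $\rho m/2$ rows satisfy $|\langle w_i,z\rangle|\le\rho\|z\|/4$. For $z,z'\in\mathcal Z_k$, twice the fraction of rows that are positive on both is within $\rho$ of $\kappa_0(\cos\angle(z,z'))$.
- **(E3)** Let $B=YY'^\top$, where $Y,Y'$ are blocks of $P^kV_{j,k-1}$ for two binary families. Then every row of $W^k$ satisfies $|w_i^\top Bw_i-\operatorname{Tr}B|\le\eta m\|B\|$. The same holds for $w^{n+1}$ and blocks of $V_{j,n}$.

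Event (E2) follows from Hoeffding's inequality, because $\Gamma H\ll\rho^2m$. Event (E3) follows from Hanson–Wright, because (12) gives $H'\ll\eta^2m/\Gamma$. The total failure probability is at most $e^{-\sqrt m}$. The rest of the proof is deterministic.

**Forward pass.** Fix $x$ and $\theta$ with $\|\theta-\theta_0\|\le m^{1/4}$. Denote the weights of $\theta$ by $W_\theta^k$ and $w_\theta^{n+1}$. Let $\Delta_k=\hat a_k-b_k$. We show by induction that
$$\sup_u\|\Delta_k[u]\|\le2(n+1)\Lambda\delta. \tag{16}$$

The case $k=0$ is in (6). Assume (16) before layer $k$. The patch $z=P^kb_{k-1}[u]$ has norm at least $1/3$, by (3) and (5). By (E1), the pre-activations $p=W^k_\theta P^k\hat a_{k-1}[u]$ and $p^0=W^kz$ satisfy $\|p-p^0\|\lesssim\delta\sqrt m$.

By (E2), the number of coordinates where $p$ and $p^0$ do not have the same strict sign is at most
$$\rho m/2+144\|p-p^0\|^2/\rho^2\le\rho m .$$
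Hence $\sigma(p)-\sigma(p^0)=D_k[u](p-p^0)$ for a $\rho$-admissible matrix $D_k[u]$. With this choice, (6) gives
$$\Delta_k=L_k\Delta_{k-1}+\zeta_k,\qquad \sup_u\|\zeta_k[u]\|\le\delta+3m^{-1/4}\le2\delta .$$
Thus $\Delta_k=\sum_{j\le k}J_{j,k}\zeta_j$, with $\zeta_0=\Delta_0$. Proposition 3 gives (16).

The same count shows that the true gates $\operatorname{diag}1\{p>0\}$ form a binary $\rho$-admissible family. From here on, $D_k$ denotes these gates.

**Backward pass.** Let $L^\theta,J^\theta,V^\theta$ be defined with these gates and the weights $W_\theta^k$. Let $L,J,V$ use the same gates and the initial weights. We have $\operatorname{Inf}(L_k^\theta-L_k)\lesssim m^{-1/4}$ and
$$J^\theta_{j,k}-J_{j,k}=\sum_{l=j+1}^kJ_{l,k}\,(L_l^\theta-L_l)\,J^\theta_{j,l-1}.$$
By induction, $\operatorname{Inf}(J_{j,k}^\theta)\le2\Lambda$. Consequently,
$$\operatorname{Inf}(V_{j,k}^\theta-V_{j,k})\lesssim m^{-1/4},\qquad \operatorname{Inf}(V_{j,k})\le\sqrt2\Lambda .$$

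The gradients are
$$\nabla_{w^{n+1}}f=\hat a_n[0],\qquad \nabla_{W^j}f=\frac1{\sqrt m}\sum_vV^\theta_{j,n}(0,v)^\top w_\theta^{n+1}\,\big(P^j\hat a_{j-1}[v]\big)^\top .$$
Take a second pair $(x',\theta')$, and define the $m\times m$ matrices
$$\hat\Theta_k(u,u')=\sum_{j=1}^k\sum_{v,v'}\mathsf P_j\Sigma_{j-1}(v,v')\;V_{j,k}(u,v)\,V'_{j,k}(u',v')^\top .$$
The operator norms of the terms sum to at most $2n\Lambda^2$. By (5), (16), (E1) and the bounds just proved,
$$\Big|\langle\nabla f(x;\theta),\nabla f(x';\theta')\rangle-\Sigma_n(0,0)-\tfrac1m\,(w^{n+1})^\top\hat\Theta_n(0,0)\,w^{n+1}\Big|\lesssim\delta .$$

Write $\operatorname{tr}=\frac1m\operatorname{Tr}$. Applying (E3) term by term replaces the quadratic form by $\operatorname{tr}\hat\Theta_n(0,0)$, with error $\lesssim\eta$. It remains to compare this trace with $\Theta_n(0,0)$.

For $B$ as in (E3), and gates $D=D_k[u]$ and $D'=D'_k[u']$, we have
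$$\Big|\operatorname{tr}\Big(\frac2mDW^kB(W^k)^\top D'\Big)-2\operatorname{tr}(DD')\operatorname{tr}B\Big|\le2\eta\|B\| .$$
Moreover, $|2\operatorname{tr}(DD')-\dot\Sigma_k(u,u')|\le C(\rho+\sqrt\delta)\le\eta$. This follows from (E2), (3), (5) and the $1/2$-Hölder continuity of $\kappa_0$.

Now use $V_{k,k}=\sqrt2A^kD_k$ and $V_{j,k}=L_kV_{j,k-1}$ for $j<k$. Summing the last two estimates over all terms gives
$$\big\|\operatorname{tr}\hat\Theta_k-\mathsf A_k\big[\dot\Sigma_k\cdot\mathsf P_k(\Sigma_{k-1}+\operatorname{tr}\hat\Theta_{k-1})\big]\big\|_\infty\lesssim\eta .$$
The recursion for $\Theta_k$ in (7) is non-expansive in sup norm, so these errors add over layers. Hence $\|\operatorname{tr}\hat\Theta_n-\Theta_n\|_\infty\lesssim\eta$. For $C_1$ large enough, the total error is at most $\epsilon$. ∎

## D Remaining Proofs

Along a segment in parameter space, all pre-activations are piecewise polynomial. One that vanishes on an interval has zero derivative there. Hence
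$$g_{\theta'}(x)-g_\theta(x)=\int_0^1\langle\nabla f(x;\theta+\lambda(\theta'-\theta)),\ \theta'-\theta\rangle\,d\lambda. \tag{17}$$

### D.1 Proof of Proposition 4

Take $\xi[u]\in\{\pm1\}$, so that all features $a_k[u]$ have unit norm. The function $G(t)=1-\kappa_1(1-t)$ is increasing and concave on $[0,1]$, with $G(0)=0$. Define $t_0=1$ and $t_{k+1}=G(t_k)$.

The inequality $\kappa_1(\cos\vartheta)\le\cos\vartheta+\vartheta^3/(3\pi)$ gives $G(t)\ge t(1-\sqrt t/2)$. Thus $t_{k+1}^{-1/2}\le t_k^{-1/2}+1$, and $t_n\ge(n+1)^{-2}$.

The quantity $1-\Sigma_k(u,u)$ is obtained by applying $G$ to the average of the same quantities over the $2^d$ children of $u$. By concavity and induction, $1-\Sigma_n(0,0)\ge\lambda t_n$ when $x$ and $x'$ differ in a fraction $\lambda$ of the $N$ pixels.

By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ inputs with $\lambda\ge1/4$ for every pair. Since $a_n[0]$ is a component of $\Phi$, their representations have squared distances at least $1/(2(n+1)^2)$. Their images in $\mathbb R^D$ are therefore $1/(2(n+1))$-separated, and they lie in a ball of radius $\sqrt{n+2}$. Comparing volumes gives the bound on $D$. The network has at most $Cnm^2$ parameters, which gives the bound on $m$. ∎

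### D.2 Proof of Corollary 5

Let $R_t$ and $R_t^K$ be the vectors of training residuals of the two methods, measured in root mean square. While the iterates stay within $m^{1/4}$ of $\theta_0$, (4) and (17) give
$$g_{\theta_{t+1}}(x)=g_{\theta_t}(x)-\beta\operatorname{avg}_i\,R_{t,i}\,\big(K(x,x_i)+E_t(x,x_i)\big),\qquad |E_t|\le\epsilon .$$
The kernel update is non-expansive on residuals. Therefore $\|R_t\|\le(1+\beta\epsilon)^t\le3$ and $\|R_t-R^K_t\|\le3T\epsilon$.

The total displacement is at most $3T\sqrt{n+2}\le m^{1/4}$, which justifies the assumption on the iterates by induction. At any $x$, the two updates differ by at most $\beta\big(3\epsilon+3(n+1)T\epsilon\big)$. Summing over steps proves the claim. ∎

### D.3 Proofs of Corollaries 6 and 7

We use the perceptron argument. Let $k$ be a kernel with $k(x,x)\le n+2$, and let $g$ have norm at most one in its RKHS. Start from $\tilde g=0$. While $|g(x)-\tilde g(x)|>\sqrt\epsilon$ at some $x$, add $\pm\frac{\sqrt\epsilon}{n+2}k(x,\cdot)$ to $\tilde g$, with the sign of the discrepancy. Each step lowers $\|g-\tilde g\|^2$ by at least $\epsilon/(n+2)$. The process therefore ends with
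$$\tilde g=\sum_i\lambda_ik(x_i,\cdot),\qquad \|g-\tilde g\|_\infty\le\sqrt\epsilon,\qquad \|\lambda\|_1\le\epsilon^{-1/2},\qquad \|\tilde g\|\le2 .$$
Replacing $k$ by a kernel that is uniformly within $\epsilon$ of it changes $\tilde g$ by at most $\sqrt\epsilon$ in sup norm. The new function has squared norm at most $5$ in the new RKHS.

For part 1 of Corollary 6, apply this to $K$ and $g/B$. Set $\theta=\theta_0+B\sum_i\lambda_i\nabla f(x_i;\theta_0)$, and use (4) and (17).

For part 2, (4) gives $\|\nabla f(x;\theta')-\nabla f(x;\theta_0)\|\le2\sqrt\epsilon$ along the segment from $\theta_0$ to $\theta$. So $g_\theta$ is within $2B\sqrt\epsilon$ of its linearization. Apply the argument above to this linearization, with $k$ the empirical NTK at $\theta_0$.

For Corollary 7, take the smallest width allowed by Theorem 1 and any $\theta_0$ in its event. The number of parameters is $D\le(Q/\epsilon)^C$. The argument above places the unit ball of $\mathcal H$ within $2\sqrt\epsilon$ of
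$$\{\langle v,\nabla f(\cdot;\theta_0)\rangle:\ v\in\mathbb R^D,\ \|v\|\le3\}.$$
Also, $\|\nabla f(x;\theta_0)\|^2\le n+2$ and
$$\|\Phi(x)-\Phi(x')\|\le\|\nabla f(x;\theta_0)-\nabla f(x';\theta_0)\|+2\sqrt\epsilon .$$
Covering Euclidean balls in $\mathbb R^D$ and replacing $\epsilon$ by $c\epsilon^2$ proves all the claims. ∎

### D.4 Proof of Corollary 8

By (4), $\|\nabla f(x;\theta')-\nabla f(x';\theta')\|^2\le\|\Phi(x)-\Phi(x')\|^2+4\epsilon$ along the segment from $\theta_0$ to $\theta$. The first claim follows from (17).

For the second, we adapt the layerwise argument of [4, 5] to the grid. Shifting $h_k$ by one position changes it by $2/r$ in $\ell^1$. Hence $a_k$ and $y_k$ are Lipschitz in $u$, with constants $C/r$ and $C\sqrt n/r$. For $k=0$ this holds by assumption.

Put $\mu=\|\nabla\tau\|_\infty+1/r$ and $t_k(u)=\lfloor2^{-k}\tau(2^ku)\rfloor$. With the superscript $\tau$ marking the features of $x^\tau$, let
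$$p_k=\sup_u\|a_k^\tau[u]-a_k[u-t_k(u)]\|,\qquad p_k'=\sup_u\|y_k^\tau[u]-y_k[u-t_k(u)]\| .$$
Then $p_0=p_0'\le C/r$.

On the window $|v-2u|_\infty\le2r$, we have $|t_{k-1}(v)-2t_k(u)|\le Cr\mu$. On this window, $a^\tau_{k-1}$ and $y_{k-1}^\tau$ are therefore within $p_{k-1}+C\mu$ and $p'_{k-1}+C\sqrt n\,\mu$ of the translates of $a_{k-1}$ and $y_{k-1}$ by $2t_k(u)$.

The map $\varphi_1$ is 1-Lipschitz. Also, $\|\varphi_0(z)-\varphi_0(z')\|^2\le\|z-z'\|/\min(\|z\|,\|z'\|)$ by [5, Proposition 4]. For patches satisfying (3), it follows that
$$\|M(z,y)-M(z',y')\|\le\|y-y'\|+\|z-z'\|+\|y\|\sqrt{3\|z-z'\|}.$$

Thus $p_k\le p_{k-1}+C\mu$, so that $p_k\le Cn\mu$. In turn, $p_k'\le p'_{k-1}+Cn\sqrt\mu$, so that $p_n'\le Cn^2\sqrt\mu$. Finally,
$$\|y_n[-t_n(0)]-y_n[0]\|\le C\sqrt n\,\big(2^{-n}\|\tau\|_\infty+1\big)/r .$$
Adding the last two bounds controls $\|\Phi(x^\tau)-\Phi(x)\|$, and the first claim completes the proof. ∎
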